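\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\Lsig}{\tilde{L}}
\newcommand{\Lhat}{\hat{L}}
\newcommand{\Reg}{\mathbf{R}_T}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\title{Tracking Significant Shifts in Infinite-Armed Bandits with a Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider infinite-armed bandits in which initial mean rewards come from a reservoir distribution and an adaptive adversary may change an arm's mean after each play. The main theorem of \citet{SK} says that the optimal regret rates, in terms of significant shifts and rotting variation, can be attained with high probability without knowing either quantity. We give a short elementary proof with the same assumptions, confidence level and power of the logarithm.

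The proof uses a simpler, deterministic algorithm. It cycles through a queue of arms and drops any arm whose observed loss exceeds an equal share of a common budget. There are no importance weights, doubling blocks or variance bounds: the analysis needs a Chernoff bound and a harmonic sum. The new algorithm also closes a gap in the original significant-shift argument. With a queue of length one, it attains the rotting rates without knowing the shape of the reservoir.
\end{abstract}

\section{Introduction}

In a multi-armed bandit, an agent repeatedly chooses an arm and sees only that arm's random reward. When there are far more arms than rounds, it is natural to treat the mean of each new arm as a draw from a \emph{reservoir distribution} \citep{berry97,wang08}. The difficulty then depends on an exponent $\beta>0$: a new arm is within $x$ of optimal with probability of order $x^\beta$.

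Rewards may also change as arms are played. For this non-stationary problem, the main theorem of \citet[Corollary 5]{SK} asserts that an agent who knows only $\beta$ and the horizon $T$ can guarantee, with probability at least $1-1/T$, regret
\begin{equation}\label{eq:target}
\tilde O\Big( (\Lsig+1)^{\frac1{\beta+1}}T^{\frac\beta{\beta+1}} \wedge \big(V_R^{\frac1{\beta+2}}T^{\frac{\beta+1}{\beta+2}}+T^{\frac\beta{\beta+1}}\big)\Big).
\end{equation}
Here $\Lsig$ counts \emph{significant shifts} and $V_R$ is the total decrease, or \emph{rotting}, of the means.\footnote{Numbering and comments refer to the arXiv version of their paper from February 2025.} Their algorithm splits time into episodes and each episode into doubling blocks. Within a block it plays at random and eliminates arms using importance-weighted estimates. This work proves \eqref{eq:target} without the blocks, the randomization or the estimates.

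\subsection{More on Related Works}

The closest work is \citet{SK}, and we know of no other proof of \eqref{eq:target}. We keep three of its ideas: restart when a batch of arms is exhausted, charge each restart to the rotting of an initially good arm, and add up per-arm costs as a harmonic series. Their per-arm analysis and the notion of significant shift build on \citet{suk22}. Earlier, \citet{kim22,kim24} studied rotting arms using threshold rules that play one arm at a time. Their sharpest upper bounds need the amount of rotting as an input. \citet{kim24} also give the lower bounds against which \eqref{eq:target} is called optimal. We do not use these results.

Our other ingredients have precedents as well. Round-robin elimination is classical \citep{evendar06}. Tuning an algorithm by the number of restarts so far appears in \textsc{AdSwitch} \citep{auer19}. For stationary infinite-armed bandits, \citet[Section 6]{chan18} handle an unknown reservoir with a target that, in its idealized form, is proportional to $k/T$ after $k$ arms have been tried. Section~\ref{sec:single} uses the same scaling.

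\subsection{Contributions}

\begin{itemize}
\item We prove \eqref{eq:target} for every $\beta>0$, against an adaptive adversary, assuming only a lower bound on the reservoir's tail (Corollary~\ref{cor:main}). The whole proof is in Section~\ref{sec:bounds}, and it relies on no outside result.
\item Our algorithm differs from that of \citet{SK}, and some change is necessary. With significant shifts as they define them, their algorithm can suffer linear regret while $\Lsig=0$ (Proposition~\ref{prop:gap}).
\item As a by-product, we obtain the rates in the number and total size of rotting changes without knowledge of $\beta$ (Theorem~\ref{thm:single}).
\end{itemize}

\section{Setup}

\subsection{Non-Stationary Infinite-Armed Bandits}

We use the model of \citet{SK}. An arm is \emph{sampled} when it is first played, and we number the arms $1,2,\dots$ in that order. Their initial means $\mu_0(a)\in[0,1]$ are i.i.d., and $\mu_1:=\mu_0$. At round $t\in[T]$ the agent plays an arm $a_t$ and sees a reward $Y_t\in[0,1]$. The adversary, knowing the past, then chooses $\mu_{t+1}(a_t)\in[0,1]$. Arms are \emph{rested}: $\mu_{t+1}(a)=\mu_t(a)$ for $a\ne a_t$.

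Let $\cH_{t-1}$ record everything determined before $Y_t$ is drawn, including $a_t$ and $\mu_t(a_t)$, so that $\E[Y_t\mid\cH_{t-1}]=\mu_t(a_t)$. We call $1-Y_t$ the \emph{loss} and $\delta_t(a):=1-\mu_t(a)$ the \emph{gap}. The regret is $\Reg:=\sum_{t=1}^T\delta_t(a_t)$.

\begin{assumption}[Reservoir Tail]\label{ass:tail}
There are $\beta>0$ and $\kappa\in(0,1]$ with $\mathbb P(\delta_0(a)<x)\ge\kappa x^\beta$ for all $x\in[0,1]$.
\end{assumption}

Throughout, $T\ge2$ and
\[
\gamma:=\frac{\beta}{\beta+1},\qquad \lambda:=\ln(3T^2),\qquad\text{so that}\quad \lambda\ge2\quad\text{and}\quad\lambda\ge1+\ln T .
\]
The notation $\tilde O$ hides powers of $\lambda$ and constants depending on $\beta,\kappa$. For an interval $I$ of rounds, $|I|$ is the number of rounds in it.

\subsection{Non-Stationarity Measures}

The realized size and number of rotting changes are
\[
V_R:=\sum_{t=1}^{T-1}\big(\mu_t(a_t)-\mu_{t+1}(a_t)\big)_+,\qquad
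L_R:=\sum_{t=1}^{T-1}\mathbf 1\{\mu_{t+1}(a_t)<\mu_t(a_t)\}.
\]
The next notion is Definition 3 of \citet{SK}.

\begin{defn}[Significant Shift]\label{def:shift}
An arm $a$ is \textbf{safe} on an interval $J$ if $\sum_{s\in J}\delta_s(a)\le\kappa^{-1}|J|^\gamma$. An interval $I$ is safe if one of the first $|I|^\gamma$ arms sampled in $I$ is safe on every subinterval of $I$. Put $\tau_0:=1$, and let $\tau_{i+1}$ be the first $t>\tau_i$ for which $[\tau_i,t]$ is not safe. The resulting rounds $\tau_1,\dots,\tau_{\Lsig}\le T$ are the \textbf{significant shifts}.
\end{defn}

Appendix~\ref{app:variants} treats some variants of this definition.

\section{Tracking Significant Shifts with a Queue}

\subsection{Intuition for Round-Robin Play}

Safety concerns an arm's gaps over \emph{all} rounds, including those in which it is not played. This is what importance weights are used to estimate. But a rested arm does not change while it waits. If $q$ arms take turns, the gap of an arm at one play has already been its gap for $q$ rounds. So, up to noise, $q$ times its observed loss is a lower bound on the sum we care about. We can therefore fix one budget, divide it equally among the surviving arms, and drop any arm that exceeds its share.

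To set the budget, we act in episode $\ell$ as if there will be $\ell$ episodes of length $T/\ell$. The corresponding tolerable gap and number of arms are
\begin{equation}\label{eq:schedule}
\eps_\ell:=(\ell/T)^{\frac1{\beta+1}},\qquad K_\ell:=\big\lceil\lambda\,\eps_\ell^{-\beta}\big\rceil .
\end{equation}
The budget grows at a rate proportional to $\eps_\ell$. An episode that outlasts our guess can thus simply continue, and no doubling is needed.

\begin{algorithm}[h]
\caption{Round-Robin Elimination}\label{alg:queue}
\DontPrintSemicolon
\textbf{Input:} horizon $T$, batch sizes $K_1,K_2,\dots$, tolerances $\eps_1\le\eps_2\le\cdots$. Stop after round $T$.\;
\For{episode $\ell=1,2,\dots$}{
  Put the next $K_\ell$ unplayed arms in a queue.\;
  \For{$n=1,2,\dots$, until the queue is empty}{
    Let $q$ be the length of the queue. Take out the front arm $a$ and play it.\;
    \eIf{the total loss of $a$ so far exceeds $6\lambda(K_\ell+\eps_\ell n)/q$}{Eliminate $a$.}{Put $a$ at the back of the queue.}
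  }
}
\end{algorithm}

Let $\Lhat\le T$ be the number of episodes with at least one round. The first $\Lhat-1$ are \emph{complete}, meaning that all their arms are eliminated. The \emph{lifetime} of an arm is the interval from its first play to its last.

\subsection{Regret Upper Bounds}\label{sec:bounds}

We start with a standard Chernoff bound.

\begin{lemma}\label{lem:chernoff}
Let $X_1,\dots,X_N\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, and let $m_t:=\E[X_t\mid\mathcal F_{t-1}]$. Each of the inequalities $\sum X_t\le2\sum m_t+\lambda$ and $\sum m_t\le2\sum X_t+2\lambda$ fails with probability at most $e^{-\lambda}$.
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. By successive conditioning, $\exp\sum(X_t-2m_t)$ and $\exp\sum(m_t/2-X_t)$ have mean at most $1$. Apply Markov's inequality.
\end{proof}

Let $\hat D(a):=\sum_{t\le T:\,a_t=a}(1-Y_t)$ be the final loss of arm $a$. Apply the lemma to $(1-Y_t)\mathbf 1\{a_t=a\}$ for each $a\in[T]$, and to $1-Y_t$. The event $\cE$ that
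\begin{equation}\label{eq:event}
\hat D(a)\le2\sum_{t:\,a_t=a}\delta_t(a)+\lambda\quad\text{for all }a\in[T],
\qquad\text{and}\qquad
\Reg\le2\sum_a\hat D(a)+2\lambda
\end{equation}
then fails with probability at most $(T+1)e^{-\lambda}$. On this event the number of episodes controls the regret.

\begin{thm}\label{thm:episodes}
On $\cE$, Algorithm~\ref{alg:queue} satisfies $\Reg\le15\lambda^2\big(\sum_{\ell\le\Lhat}K_\ell+\eps_{\Lhat}T\big)$.
\end{thm}

\begin{proof}
Suppose episode $\ell$ has $n_\ell$ rounds. List the arms played in it by the time of their last play, latest first. Whenever the $j$-th arm $a$ is played, the first $j$ arms of the list are still alive, so $q\ge j$. Arm $a$ survived every play except possibly its last, so
\[
\hat D(a)\le1+6\lambda(K_\ell+\eps_\ell n_\ell)/j .
\]
The list has at most $K_\ell\wedge T$ arms, and $\sum_{j\le T}1/j\le\lambda$. Hence the loss of the episode is at most $7\lambda^2(K_\ell+\eps_\ell n_\ell)$. Sum over $\ell$, using $\sum_\ell\eps_\ell n_\ell\le\eps_{\Lhat}T$, and apply \eqref{eq:event} and $2\lambda\le\lambda^2$.
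\end{proof}

To count episodes, we show that an arm is eliminated only after its gaps have added up to a large amount.

\begin{lemma}\label{lem:lifetime}
On $\cE$, an arm $a$ eliminated in episode $\ell$ with lifetime $J$ satisfies
$\sum_{s\in J}\delta_s(a)>2\lambda(K_\ell+\eps_\ell|J|)$.
\end{lemma}

\begin{proof}
Let $s_1<\dots<s_r$ be the plays of $a$. Let $q\le K_\ell$ and $n\ge|J|$ be the algorithm's variables at round $s_r$. The queue never grows within an episode, so $s_i-s_{i-1}\ge q$. Since $a$ is rested, its gap is constant on $(s_{i-1},s_i]$. Using \eqref{eq:event} with $\delta_{s_1}(a)\le1$, and then the elimination rule,
\[
\sum_{s\in J}\delta_s(a)\ \ge\ q\sum_{i=2}^r\delta_{s_i}(a)\ \ge\ q\Big(\frac{\hat D(a)}2-\lambda\Big)\ >\ 3\lambda(K_\ell+\eps_\ell n)-\lambda K_\ell\ \ge\ 2\lambda(K_\ell+\eps_\ell|J|).\qedhere
\]
\end{proof}

\begin{cor}[Main Theorem]\label{cor:main}
Under Assumption~\ref{ass:tail}, Algorithm~\ref{alg:queue} with the schedule \eqref{eq:schedule} satisfies, with probability at least $1-1/T$,
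\[
\Reg\le C\log^3(T)\Big(\big((\Lsig\wedge L_R)+1\big)^{\frac1{\beta+1}}T^{\frac\beta{\beta+1}}\wedge\big(V_R^{\frac1{\beta+2}}T^{\frac{\beta+1}{\beta+2}}+T^{\frac\beta{\beta+1}}\big)\Big),
\]
where $C$ depends only on $\beta$ and $\kappa$.
\end{cor}

\begin{proof}
We may assume $\lambda\ge\kappa^{-1}\vee\kappa^{-1/\beta}$. Otherwise $T$, and hence $\Reg$, is bounded in terms of $\beta$ and $\kappa$. (\citet{SK} make the same kind of reduction.)

Call an arm of batch $\ell$ \emph{good} if $\delta_0(a)\le\lambda\eps_\ell$. Every arm is good if $\lambda\eps_\ell\ge1$. Otherwise, as the batch is a fixed set of $K_\ell$ indices, it has no good arm with probability at most $\exp(-\kappa(\lambda\eps_\ell)^\beta K_\ell)\le e^{-\lambda}$. So, except with probability $(2T+1)e^{-\lambda}\le1/T$, the event $\cE$ holds and every batch $\ell\le T$ has a good arm. Assume this from now on.

We have $K_\ell\le2\lambda(T/\ell)^\gamma$ and $\sum_{\ell\le\Lhat}\ell^{-\gamma}\le(\beta+1)\Lhat^{1-\gamma}$. Theorem~\ref{thm:episodes} therefore gives
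\begin{equation}\label{eq:by-episodes}
\Reg\le40(\beta+1)\lambda^3\,\eps_{\Lhat}T,\qquad\text{where}\quad\eps_{\Lhat}T=\Lhat^{\frac1{\beta+1}}T^{\frac\beta{\beta+1}} .
\end{equation}

\paragraph{$\bullet$ Each Complete Episode Contains a Significant Shift.}
For $x>0$,
\begin{equation}\label{eq:mean}
x^\gamma=(\eps_\ell^{-\beta})^{1-\gamma}(\eps_\ell x)^\gamma\le\eps_\ell^{-\beta}+\eps_\ell x .
\end{equation}
By Lemma~\ref{lem:lifetime} and $\lambda\ge\kappa^{-1}$, no eliminated arm is safe on its lifetime. Let $[s,t]$ be a complete episode, so that $t>s$ because $K_\ell\ge2$. Take the largest $i$ with $\tau_i\le s$. Every arm sampled in $[\tau_i,t]$ is eliminated by round $t$, so its lifetime lies in $[\tau_i,t]$. Thus $[\tau_i,t]$ is not safe, and $s<\tau_{i+1}\le t$. It follows that $\Lhat\le\Lsig+1$.

\paragraph{$\bullet$ Each Complete Episode Contains Rotting.}
For $\ell<\Lhat$, a good arm of batch $\ell$ starts with gap at most $\lambda\eps_\ell$. By Lemma~\ref{lem:lifetime}, its gap exceeds $2\lambda\eps_\ell$ at some round of its lifetime. Its mean has therefore fallen by more than $2\eps_\ell$. The batches are disjoint, so $\Lhat\le L_R+1$. Since $\eps_\ell\ge(\ell/\Lhat)\,\eps_{\Lhat}$, we also get
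\[
V_R\ge2\sum_{\ell<\Lhat}\eps_\ell\ge(\Lhat-1)\,\eps_{\Lhat}.
\]
If $\Lhat\ge2$, this gives $2V_R\ge\Lhat\eps_{\Lhat}=T\eps_{\Lhat}^{\beta+2}$, that is, $\eps_{\Lhat}T\le(2V_R)^{\frac1{\beta+2}}T^{\frac{\beta+1}{\beta+2}}$. If $\Lhat=1$, then $\eps_{\Lhat}T=T^{\frac\beta{\beta+1}}$. Substituting these bounds into \eqref{eq:by-episodes} completes the proof.
\end{proof}

\section{Tracking Rotting Without Knowing the Reservoir}\label{sec:single}

If we ask only for the bounds in $L_R$ and $V_R$, one arm at a time suffices. Take $K_\ell=1$ and $\eps_\ell=\ell/T$. The algorithm now plays arm $\ell$ until its loss after $n$ plays exceeds $6\lambda(1+\ell n/T)$, and its only input is $T$.

\begin{thm}\label{thm:single}
Under Assumption~\ref{ass:tail}, this algorithm satisfies, with probability at least $1-1/T$,
\[
\Reg\le\tilde O\Big((L_R+1)^{\frac1{\beta+1}}T^{\frac\beta{\beta+1}}\wedge\big(V_R^{\frac1{\beta+2}}T^{\frac{\beta+1}{\beta+2}}+T^{\frac\beta{\beta+1}}\big)\Big).
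\]
\end{thm}

\begin{proof}
Let $G_m$ count the arms $a\in(m,2m]$ with $\delta_0(a)\le m/T$. By Lemma~\ref{lem:chernoff}, with probability at least $1-1/T$, the event $\cE$ holds and $\kappa m(m/T)^\beta\le2G_m+2\lambda$ for all $m\in[T]$.

Take $m:=\lfloor(\Lhat-1)/2\rfloor$. Theorem~\ref{thm:episodes} gives $\Reg\le30\lambda^2\Lhat\le60\lambda^2(m+1)$, so we may assume $m\ge1$. Every arm counted by $G_m$ is eliminated. By Lemma~\ref{lem:lifetime} its gap reached $2m/T$, so its mean fell by at least $m/T$. Hence $G_m\le L_R$ and $G_m\le V_RT/m$. These give, respectively,
\[
m\le\Big(\frac{2L_R+2\lambda}\kappa\Big)^{\frac1{\beta+1}}T^{\frac\beta{\beta+1}}
\qquad\text{and}\qquad
m\le\Big(\frac{4V_R}\kappa\Big)^{\frac1{\beta+2}}T^{\frac{\beta+1}{\beta+2}}\vee\Big(\frac{4\lambda}\kappa\Big)^{\frac1{\beta+1}}T^{\frac\beta{\beta+1}}.\qedhere
\]
\end{proof}

\section{Comparing Round-Robin vs.\ Randomized Elimination}

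Corollary~\ref{cor:main} and Corollary 5 of \citet{SK} have the same inputs $(T,\beta)$, the same adversary, the same confidence level and the same factor $\log^3T$. The table shows what changes in the proof.

\begin{center}
\small
\begin{tabular}{p{0.24\linewidth}p{0.38\linewidth}p{0.28\linewidth}}
\toprule
Step & \citet{SK} & This work\\
\midrule
Gaps in unplayed rounds & Random play and importance weights & A waiting arm does not change\\[2pt]
Concentration & Freedman's inequality twice, over all intervals, each with a variance bound and a self-bounding step & Lemma~\ref{lem:chernoff}, for final totals only\\[2pt]
Unknown episode lengths & Doubling blocks, with new arms in each & A linearly growing budget\\[2pt]
From episodes to rates & Jensen's and H\"older's inequalities over the episode lengths & Bounds on the one number $\Lhat$\\
\bottomrule
\end{tabular}
\end{center}

Removing the blocks also matters for correctness. Algorithm 2 of \citet{SK} abandons its arms at the end of each block, even if one of them is still safe. Their proof infers that an unsafe block contains a significant shift. However, an abandoned arm can keep the longer interval $[\tau_i,t]$ safe.

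\begin{prop}\label{prop:gap}
For the uniform reservoir ($\beta=\kappa=1$), there is an adversary against which Algorithm 2 of \citet{SK} has $\Lsig=0$ and $\E[\Reg]\ge(T-2)/2$.
\end{prop}

\begin{proof}
After an arm's first play, the adversary fixes its mean at $1$ if it is arm $1$, and at $0$ otherwise. The gaps of arm $1$ sum to at most $1$, so it is safe on every interval and $\Lsig=0$. The algorithm's first block has at most two rounds, and every later block uses new arms. So each round $t\ge3$ is either a first play, with expected gap $1/2$, or a repeated play of an arm with gap $1$.
\end{proof}

Since $\Reg\le T$, that algorithm cannot have regret $\tilde O(\sqrt T)$ with probability $1-1/T$ in this example. Its bound in $V_R$ is not affected. Algorithm~\ref{alg:queue} avoids the problem because, on $\cE$, it gives up an arm only once that arm is unsafe.

\begin{rmk}
Lemma~\ref{lem:lifetime} depends on the arms being rested. This is part of the model, but importance-weighted estimates would remain unbiased without it. Also, we have not reproved the separate blackbox reduction in Theorem 2 of \citet{SK}, although the rates of Corollary~\ref{cor:main} are at least as good as the ones stated there.
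\end{rmk}

\appendix

\section{Variants of Definition~\ref{def:shift}}\label{app:variants}

The count $\Lsig$ depends on the agent. For instance, an interval in which no arm is sampled is automatically unsafe. We check here that our bound does not rely on such conventions. This appendix is not needed for Corollary~\ref{cor:main}. We keep the assumptions made in its proof, so by \eqref{eq:by-episodes} it suffices to bound $\Lhat$.

\paragraph{$\bullet$ Choosing the Phases in Hindsight.}
Call $I$ \emph{weakly safe} if $|I|=1$, or if one of the next $|I|^\gamma$ arms still unplayed at the start of $I$ is safe on every subinterval of $I$. That arm need not be played during $I$. Let $S$ be the least size of a partition of $[T]$ into weakly safe intervals. Cutting at the significant shifts shows that $S\le\Lsig+1$. We claim that $\Lhat\le3S$, so Corollary~\ref{cor:main} also holds with $S$ in place of $\Lsig+1$.

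Suppose an interval $I$ of the partition contains $c\ge1$ complete episodes, the last ending at round $t$. Every arm sampled in $[\min I,t]$ is unsafe on its lifetime, which lies in $I$. The safe arm thus comes after all the arms of these episodes, so $cK_{\Lhat}\le|I|^\gamma$. By \eqref{eq:mean} and $K_{\Lhat}\ge2\eps_{\Lhat}^{-\beta}$, we get $c\le\frac12(1+\Lhat|I|/T)$. At most $S-1$ episodes cross a boundary of the partition. Summing over $I$ gives $\Lhat-1\le S-1+\frac12(S+\Lhat)$, which is the claim.

\paragraph{$\bullet$ Counting Disjoint Unsafe Intervals.}
The argument of \citet{SK} finds an unsafe block in each complete episode. What it compares with the number of restarts is therefore the largest number $\Lsig'$ of disjoint unsafe intervals. Our complete episodes are themselves disjoint and unsafe, so $\Lhat\le\Lsig'+1$ and Corollary~\ref{cor:main} holds with $\Lsig'$ as well. This last bound remains true if ``sampled in $I$'' is replaced by ``played in $I$'', since the two agree on an episode.

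\end{document}
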